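# On the Weisfeiler-Leman Lower Bound for Boolean Satisfiability: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks for Boolean Satisfiability (SAT) are commonly analyzed by comparison with the Weisfeiler-Leman (WL) hierarchy. Peltonen and Wattenhofer showed that the $n$-WL test fails to separate satisfiable from unsatisfiable 3-SAT formulas of size $O(n)$. Their proof invokes the theorem of Cai, Fürer and Immerman and the existence of expanders. We prove the same statement directly from the definitions. The instances are plain Tseitin formulas, and the main step is a two-case induction showing that a tuple keeps its color when a suitably placed parity constraint is reversed. One union bound supplies the underlying graph. The proof needs no gadgets, pebble games, logic or treewidth, and gives formulas with $240n$ variables and $640n$ clauses.

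## 1 Introduction

Boolean Satisfiability (SAT) asks whether a propositional formula can be made true. Learning-based solvers such as NeuroSAT (Selsam et al., 2019) represent the formula as a graph and process it with a Graph Neural Network (GNN). The Weisfeiler-Leman (WL) test and its higher-dimensional versions bound what standard architectures can see in such a graph (Xu et al., 2019; Morris et al., 2019).

Peltonen & Wattenhofer (2026) proved that no fixed level of this hierarchy determines satisfiability. For every $n$, they give a satisfiable and an unsatisfiable 3-SAT formula of size $O(n)$ that $n$-WL cannot tell apart. They design the formulas to reproduce the graphs of Cai, Fürer & Immerman (1992) (CFI), analyze satisfiability through edge orientations, and apply the CFI theorem to an expander. That theorem in turn rests on a pebble game and its equivalence with WL. This leads to a natural question: *Can the lower bound be read off from the WL update rule itself?*

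We show that it can (Theorem 5.1). Take a system of parity equations, one for each vertex of a graph, and reverse the equation at a vertex $z$. A tuple of literals and clauses occupies at most $n$ vertices. We prove that **the tuple keeps its color whenever $z$ lies in the giant component left after deleting those vertices**. This claim compares a tuple with itself, so there is no correspondence between the two formulas to maintain from round to round.

The argument needs a sparse graph in which this giant component always exists. We show by counting that two cycles joined by a random matching will do (Lemma 5.3). The complete proof is in Appendices A and B and relies on no cited result.

## 2 Preliminaries

**Boolean satisfiability.** A literal is a variable or a negated variable. A 3-SAT formula is a conjunction of clauses, each a disjunction of at most three literals. Truth values are written $0$ and $1$, and are added modulo $2$.

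**Weisfeiler-Leman test.** Fix $n\ge2$ and a graph $H$, possibly with colored nodes and edges. The *atomic type* of a tuple of nodes records which entries are equal, which are adjacent, and the colors of these nodes and edges.

A *pattern* is an $n$-tuple whose entries are nodes of $H$ or blanks, written $*$. A *completion* of a pattern is a tuple obtained by filling each blank with a node. We write $\bar u^{(i)}$ for the tuple $\bar u$ with its $i$-th entry blanked.

**Definition 2.1** ($n$-WL). For $\bar u\in V(H)^n$, let $\chi^0_H(\bar u)$ be its atomic type. Given $\chi^r_H$, define for each pattern $\bar p$ the multiset
$$M^r_H(\bar p)=\{\!\{\chi^r_H(\bar u):\bar u\text{ is a completion of }\bar p\text{ in }H\}\!\},$$
and set
$$\chi^{r+1}_H(\bar u)=\big(\chi^r_H(\bar u),\,M^r_H(\bar u^{(1)}),\dots,M^r_H(\bar u^{(n)})\big).\tag{1}$$
Graphs $H$ and $H'$ are *indistinguishable by $n$-WL* if $M^r_H(*,\dots,*)=M^r_{H'}(*,\dots,*)$ for all $r\ge0$.

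By induction on $r$, isomorphisms preserve the colors $\chi^r$.

*Remark 2.2.* Rule (1) is the one used by Peltonen & Wattenhofer (2026). The other common convention shifts the dimension by one (see Grohe, 2021), which does not affect an $O(n)$ bound. Remark A.4 covers running the test on the disjoint union of the two graphs.

## 3 Graph representations of parity constraints

We use the *literal-clause graph with negation connections*, $\mathrm{LCN}(f)$. It has a node for each literal and each clause of $f$. Edges of one color join clauses to their literals, and edges of a second color join $x$ to $\neg x$. Literal nodes and clause nodes may also be given different colors.

To *flip* a variable $x$ is to exchange $x$ and $\neg x$ everywhere. This only renames nodes, so it gives an isomorphism from the LCN of the old formula to that of the new one.

We encode the equation $x_1+x_2+x_3=0$ by the four clauses with an odd number of negations:
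$$(\neg x_1\vee x_2\vee x_3)\wedge(x_1\vee\neg x_2\vee x_3)\wedge(x_1\vee x_2\vee\neg x_3)\wedge(\neg x_1\vee\neg x_2\vee\neg x_3).$$
Each clause excludes one assignment of odd sum. Likewise, the four clauses with an even number of negations encode $x_1+x_2+x_3=1$. A flip changes the number of negations in each of these clauses by one, which gives the following.

*Observation 3.1.* Flipping one variable of an equation turns its encoding into the encoding of the equation with the opposite right-hand side.

## 4 Related work

**Expressivity and the Weisfeiler-Leman test.** Moving a parity defect along a path and keeping it in the largest component are both ideas of Cai, Fürer & Immerman (1992). The closest argument to ours is the compact treatment of CFI graphs by Neuen (2024, Lemmas 4.3 and 4.4), which follows Dawar & Richerby (2007). Our Lemma A.2 is his path isomorphism stated for formulas, and he also groups tuples by their base vertices.

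That proof translates a strategy for the cops-and-robber game into one for the bijective pebble game of Hella (1996). It maintains two tuples, a robber position and an isomorphism that is updated at every move. Two characterization theorems then connect the games to treewidth and to WL. Our contribution is to replace both games, both theorems and this bookkeeping with one identity between colors (Lemma A.3).

**Descriptive complexity.** For other encodings of formulas, the linear lower bound was already known in counting logic. Dawar & Wang (2016) derive it from the construction of Atserias, Bulatov & Dawar (2009), using expanders and a logical reduction to 3-SAT. Atserias & Dawar (2019) prove a stronger version in which the second formula is far from satisfiable. They double the variables of a random, locally satisfiable system and convert a strategy for the existential pebble game into one for the bijective game. We need neither doubling nor a reduction, because an LCN already has two interchangeable nodes for each variable.

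**Proof complexity.** Our formulas are those of Tseitin (1968), shown by Urquhart (1987) to be hard for resolution on expanders. Two paths joined by a random matching underlie the reordered parity formulas of Chew & Heule (2020). Chew et al. (2024) prove that these graphs have linear treewidth, using a contiguity theorem and eigenvalue bounds for random regular graphs. We close the paths into cycles and use a direct union bound in the tradition of Pinsker (1973).

## 5 Indistinguishable Tseitin formulas

In this section, we state the theorem and outline the two parts of its proof.

### 5.1 $n$-WL indistinguishable instances

The following is the main theorem of Peltonen & Wattenhofer (2026, Theorem 5.3), with explicit constants.

**Theorem 5.1.** *For every $n\ge2$, there exist a satisfiable 3-SAT formula $f$ and an unsatisfiable 3-SAT formula $\tilde f$, each with $240n$ variables and $640n$ clauses, whose LCNs are indistinguishable by $n$-WL.*

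The variables are the edges of a 3-regular graph. The formula $f$ asks for an even number of true edges at every vertex. The formula $f_z$ makes an exception at the vertex $z$, where it asks for an odd number. Then $f_z$ agrees with $f$ away from $z$, and flipping the edges of a path moves the exception from one end to the other. To compare the colors of a group of tuples, we first move the exception out of their way. The proof is given in Appendix A.

### 5.2 Random base graphs

The exception needs room to move, which we guarantee with the same condition as CFI.

**Definition 5.2.** A set $S\subseteq V(G)$ is a *separator* if each component of $G-S$ has at most $|V(G)|/2$ vertices.

**Lemma 5.3.** *For every $n\ge1$, some simple 3-regular graph on $160n$ vertices has no separator of size at most $n$.*

The proof is in Appendix B. Appendix A works for every simple 3-regular graph without such a separator. Explicit instances of size $O(n)$ can therefore be obtained from the expanders of Ajtai (1994), as in the original proof.

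## 6 Conclusions and future work

The linear WL lower bound for 3-SAT follows from one induction on the update rule and one union bound. We have not optimized the constants. In our unsatisfiable formulas, all but one of the clauses can be satisfied, and it would be interesting to find an equally direct proof of the gap theorem of Atserias & Dawar (2019).

## A Indistinguishable Tseitin formulas (proof of Theorem 5.1)

### A.1 The construction

Let $G$ be a simple 3-regular graph with no separator of size at most $n$. For $|S|\le n$, let $C(S)$ be the vertex set of the unique component of $G-S$ with more than $|V(G)|/2$ vertices. Deleting more vertices can only shrink this component:
$$C(T)\subseteq C(S)\qquad\text{whenever }S\subseteq T\text{ and }|T|\le n.\tag{2}$$

Take a variable $x_e$ for each edge $e$. Let $f$ encode the equations
$$\sum_{e\ni v}x_e=0\qquad(v\in V(G))$$
as in Section 3. For $z\in V(G)$, let $f_z$ encode the same system with the right-hand side at $z$ changed to $1$. Write $H=\mathrm{LCN}(f)$ and $H_z=\mathrm{LCN}(f_z)$.

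Give each node of these graphs a *home* in $V(G)$. The home of a clause is the vertex whose equation it encodes. The home of both $x_e$ and $\neg x_e$ is one endpoint of $e$, chosen once for all the graphs.

*Observation A.1.* Deleting the nodes with home $z$ from $H$ and from $H_z$ leaves the same graph.

**Lemma A.2.** *For each path $P$ from $y$ to $z$ in $G$, there is an isomorphism $H_y\to H_z$ that preserves homes and fixes every node whose home is not on $P$.*

*Proof.* If $y=z$, take the identity. Otherwise, flip $x_e$ for every edge $e$ of $P$. By Observation 3.1, the right-hand side changes once at $y$ and at $z$, twice at each inner vertex of $P$, and nowhere else. Hence $f_y$ becomes $f_z$, and homes are preserved. A node involves only edges incident to its home, so it is fixed if its home is not on $P$. ∎

### A.2 Colors in $H$ and $H_z$

**Lemma A.3.** *Let $\bar p$ be a pattern in $H$, let $S$ be the set of homes of its non-blank entries, and let $z\in C(S)$. Then*
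$$M^r_H(\bar p)=M^r_{H_z}(\bar p)\qquad\text{for all }r\ge0.$$

Since $z\notin S$, the pattern $\bar p$ is also a pattern in $H_z$, so both sides are defined.

*Proof.* We use induction on $r$, for all $\bar p$ and $z$ at once. For each $r$, we first treat patterns without blanks.

*No blanks.* Here the claim is that $\chi^r_H(\bar p)=\chi^r_{H_z}(\bar p)$. For $r=0$, this follows from Observation A.1. For $r>0$, note that blanking an entry can only shrink $S$, so by (2) it can only enlarge $C(S)$. The induction hypothesis therefore applies, with the same $z$, to $\bar p$ and to every $\bar p^{(i)}$. The claim follows from (1).

*Some blanks.* Prescribe a home for each blank. Let $X$ be the set of completions of $\bar p$ in $H$ with these homes, and define $X_v$ likewise in $H_v$ for $v\notin S$. As the prescription varies, these sets partition the completions. So it suffices to show that $X$ and $X_z$ have the same multiset of round-$r$ colors.

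Let $T$ consist of $S$ and the prescribed homes. Then $|T|\le n$, and we can pick $y\in C(T)$. We pass from $X$ to $X_z$ through $X_y$.

- Since $y\notin T$, we have $X=X_y$. By the case without blanks, each tuple in this set has the same round-$r$ color in $H$ and in $H_y$.
- By (2), some path inside $C(S)$ joins $y$ to $z$. This path avoids $S$, so the isomorphism of Lemma A.2 fixes the non-blank entries of $\bar p$. It also preserves homes, and hence maps $X_y$ bijectively onto $X_z$. Being an isomorphism, it preserves colors. ∎

### A.3 Satisfiability and size

*Proof of Theorem 5.1.* Take $G$ from Lemma 5.3, pick $z\in C(\varnothing)$, and set $\tilde f=f_z$. The all-zero assignment satisfies $f$. Each variable occurs in exactly two equations, so the equations of $\tilde f$ sum to $0=1$, and $\tilde f$ is unsatisfiable. Both formulas have $|E(G)|=240n$ variables and $4|V(G)|=640n$ clauses. Lemma A.3 with $\bar p=(*,\dots,*)$ says that their LCNs are indistinguishable by $n$-WL. ∎

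*Remark A.4.* The result also holds if the test is run on the disjoint union of the two LCNs. Add a disjoint copy $K$ of $H$, with the same homes, to $H$ and to every $H_y$. Extend the isomorphisms by the identity on $K$. Observation A.1 and Lemma A.2 remain true, and hence so does Lemma A.3.

Now fix a sequence of $n$ homes, forming a set $T$, and pick $y\in C(T)$. By symmetry, a tuple of $H$ with these homes and its copy in $K$ have equal colors in $K\sqcup H$. By Lemma A.3, they also have equal colors in $K\sqcup H_y$. Moving $y$ to $z$ by Lemma A.2 shows that the tuples with these homes have the same multiset of colors on both sides of $K\sqcup H_z$. Summing over all sequences of homes gives the claim.

## B Graphs without small separators (proof of Lemma 5.3)

*Proof.* Let $N=80n$. Take two disjoint cycles of length $N$ and a uniformly random bijection $\pi$ from the vertices of the first to those of the second. Join each $v$ to $\pi(v)$ by an edge, called a *rung*. The resulting graph is simple and 3-regular, with $160n$ vertices.

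Call a set of vertices of one cycle a *candidate* if it can be obtained by deleting $n$ vertices of that cycle and keeping some of the at most $n$ paths that remain. Candidates do not depend on $\pi$, and their number in each cycle is at most
$$\binom Nn2^n\le\left(\frac{2eN}{n}\right)^n=(160e)^n<2^{9n}.$$

Suppose there is a separator of size at most $n$. Supersets of separators are separators, so we may enlarge it to consist of both ends of exactly $n$ rungs. The other $79n$ rungs fall into components with at most $40n$ rungs each. Some union of these components has $s$ rungs, where $20n\le s\le40n$: take one component with at least $20n$ rungs if there is one, and otherwise add components until the total first reaches $20n$. This union meets the two cycles in candidates $A$ and $B$ of size $s$, with $\pi(A)=B$.

For fixed sets $A$ and $B$ of such a size $s$,
$$\Pr[\pi(A)=B]=\binom Ns^{-1}\le\left(\frac sN\right)^s\le2^{-20n}.$$
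There are fewer than $2^{18n}$ pairs of candidates. Hence a separator of size at most $n$ exists with probability less than $2^{18n}\cdot2^{-20n}=4^{-n}<1$. ∎
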